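# Black-box online control of large district heating systems under worst-case disturbances: an exponential signal-to-noise barrier with sharp exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for online data-driven control of district heating systems (DHSs) contain a noise term and a threshold on the signal-to-noise ratio (SNR). We determine how fast these must grow with the network. Take any controllable constant-flow network with $n$ cells, $m$ producers and time-scale ratio $\kappa$, discretized with Courant number $c\le 1/2$, and put
$$E=\frac{(1-c)\pi^2(n-1)}{2m\log(400\kappa)}.$$
Consider any learner that, starting from rest, finds the optimal linear quadratic regulator from noise-free data on all nearby controllable plants. For large networks we construct a bounded, state-dependent disturbance, which may act on every state coordinate, that forces a long-run regret of at least $\min\{1,e^{E}\,\mathrm{SNR}^{-2}\}$. Here SNR is the ratio of signal amplitude to disturbance amplitude. The bound holds up to factors polynomial in $n$, the parameter range and the inverse radius of the neighborhood. A loop with geometrically graded volumes attains the exponent asymptotically, so the constant $\pi^2/2$ is optimal.

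**Highlights**

- The lower bound holds for every sufficiently large network with few producers, whatever its layout.
- One disturbance law defeats all learners that are consistent on noise-free data.
- The proof bounds the conditioning of covariance matrices by the phases of a Kirchhoff matrix.
- An explicit network and a least-squares learner attain the exponent.

**Keywords:** District heating systems; Online data-driven control; Regret lower bounds; Persistent excitation; Matrix phases

## 1. Introduction

A district heating network has many pipes and tanks but few producers. Models of such networks are costly to maintain, which makes it attractive to learn a controller from operating data. The learner, however, can probe the network only through the producers.

Yi and Lestas [1] cast economic dispatch and temperature regulation as a linear quadratic regulator (LQR) problem. They solve it online by Data-Enabled Policy Optimization (DeePO) [2]. For both gradient and ADAM updates they state a guarantee of the form
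$$\mathrm{Regret}_T\le c_3T^{-1/2}+c_4\,\mathrm{SNR}^{-1/2}\qquad\text{if }\mathrm{SNR}\ge c_2,\tag{1}$$
with an extra term when the covariance weight in the cost is estimated. The method is aimed at large networks. We therefore ask whether a better analysis, learning rule, probing signal or network layout can keep $c_2$ and $c_4$ moderate.

### 1.1. Limits of data-driven LQR

Certainty equivalence turns a small model error into a quadratically small excess cost [3]. Under independent noise, the optimal growth of regret with the horizon is known for unstructured plants [4,5] and, locally, for affine families [6]. Learning can also be exponentially hard in the state dimension [7,8]. Those hardness results use specially constructed plants, and do not exclude that a well-designed heating network is easy to learn. The robust fundamental lemma [9] converts input excitation into state excitation through a plant-dependent constant. The size of such constants for heating networks is the issue here.

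### 1.2. Excitation of large networks

For symmetric dynamics, Gramian eigenvalues decay at a rate given by Zolotarev numbers [10,11]. The resulting exponent for the condition number is about $\pi^2n/(m\log\kappa)$; see [12] for recent conditioning bounds of this type.

Heat transport is directed, and a uniform pipe is a Jordan block. The usual extensions to this case pay for the conditioning of the eigenvectors or use the whole numerical range [13–15]. The bound of [16] covers directed networks. Its exponent is $n/m$ times a spectral gap, and that gap is of order $n^{-2}$ on a uniform loop.

We work instead with the phases of a matrix [17,18], which have been studied for Laplacians in [19]. We combine them with an argument of Obrechkoff type on polynomials with nonnegative coefficients [20].

### 1.3. Contributions and organization

- **A conditioning bound for every network.** Theorem 1 bounds the condition number of closed-loop Gramians and sample covariances from below. It is explicit and assumes neither symmetry nor diagonalizability.
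- **A regret lower bound for every consistent learner.** Theorem 2 shows that, under worst-case bounded disturbances, an SNR of about $e^{E/2}$ is necessary on every large network. The control problem with a known model remains polynomially conditioned.
- **A matching construction.** Theorem 3 gives a network and a learner for which an SNR of $e^{(1+o(1))E/2}$ suffices.

Sections 2 and 3 set up the model and the learning problem. Section 4 gives the lower bounds, Section 5 the construction, and Section 6 the conclusions. The proofs are in the appendices.

## 2. District heating system model

### 2.1. Temperature and augmented dynamics

We call each pipe, heat exchanger and tank a *cell*. There are $n\ge2$ cells, with volumes $v_i$, and $V=\operatorname{diag}(v_i)$. The constant flow from cell $j$ into cell $i$ is $q_{ij}\ge0$. The flow graph is connected, and inflow equals outflow at each cell. The Kirchhoff matrix is defined by $(A_h\xi)_i=\sum_jq_{ij}(\xi_i-\xi_j)$.

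List the $m$ producers first. The Euler model of [1], with step $\tau$, has
$$A_T=I-\tau V^{-1}A_h,\quad B_T=\tau V^{-1}\begin{bmatrix}I_m\\0\end{bmatrix},\quad C_T=\begin{bmatrix}0\\ \mathbf 1^\top F^D\end{bmatrix},\quad D_T=\begin{bmatrix}F^M\\0\end{bmatrix}.$$
Here $F^D$ is a positive diagonal matrix, and $(F^Mu)_i=F_i^Gu_i-F_{i+1}^Gu_{i+1}$ for $i<m$, with $F_i^G>0$.

The state $x=(y,e)\in\mathbb R^{n+m}$ consists of the temperature increments and the optimality error. The input $u$ is the increment of heat production. With an additive disturbance $w_t$,
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad A=\begin{bmatrix}A_T&0\\C_T&I\end{bmatrix},\quad B=\begin{bmatrix}B_T\\D_T\end{bmatrix}.\tag{2}$$

### 2.2. Time scales

Put $L=V^{-1/2}A_hV^{-1/2}$. The subspace $\mathcal H=(V^{1/2}\mathbf 1)^\perp$ is invariant under $L$ and $L^\top$. Define
$$d=\max_i\frac{(A_h)_{ii}}{v_i},\qquad a=\min_{z\in\mathcal H,\ \|z\|=1}z^\top Lz,\qquad \kappa=\frac da,\qquad c=\tau d.$$
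Thus $d$ is the fastest turnover rate, $a$ is the spectral gap and $c$ is the Courant number.

For complex $z=V^{1/2}\xi$, flow balance gives $\operatorname{Re}z^*Lz=\frac12\sum q_{ij}|\xi_i-\xi_j|^2$. Applying Cauchy–Schwarz to each row of $A_h\xi$ yields
$$\|Lz\|^2\le2d\operatorname{Re}z^*Lz.\tag{3}$$
Hence $\|L\|\le2d$ and $\kappa\ge1/2$. If $\xi$ is real and $\sum v_i\xi_i=0$, then $|\xi_i|\le\max\xi-\min\xi$. Cauchy–Schwarz along a path between the two extreme cells gives
$$a\ge q_{\min}/(2n^2v_{\max}),\tag{4}$$
where $q_{\min}$ is the least nonzero flow.

For an integer $p\ge1$ we set
$$E_p=\frac{(1-c)\pi^2(n-1)}{2p\log(400\kappa)},\qquad E=E_m.$$
Note that $E_p\le n$.

## 3. Formulation of the learning problem

### 3.1. Cost and regret

Fix $Q,R,U\succ0$. For a stabilizing gain $K$, let $U_K=U+(A+BK)U_K(A+BK)^\top$ and
$$C(K)=\operatorname{Tr}\big((Q+K^\top RK)U_K\big).$$
For other gains put $C(K)=\infty$. Write $K^\star$, $C^\star$ and $P$ for the optimal gain, the optimal cost and the Riccati solution. Put $F=A+BK^\star$ and $\Psi=R+B^\top PB$. For stabilizing $K$ we have the standard identity
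$$C(K)-C^\star=\operatorname{Tr}\big((K-K^\star)^\top\Psi(K-K^\star)U_K\big).\tag{5}$$
As in [1], $\mathrm{Regret}_T$ is the average of $C(K_t)-C^\star$ over the first $T$ gains reported.

**Assumption 1 (Parameter range).** We have $c\le1/2$ and $n\le\Gamma$. The step $\tau$, the volumes, the nonzero flows, the coefficients $F_i^G$ and $F^D_{ii}$, and the eigenvalues of $Q,R,U$ lie in $[\Gamma^{-1},\Gamma]$.

We write $f\lesssim g$ if $f\le\Gamma^\nu g$ for an absolute constant $\nu$. By (4), $\kappa\lesssim1$. So if $\Gamma$ is polynomial in $n$, then $E=\Omega(n/(m\log n))$.

**Proposition 1 (Conditioning with a known model).** *Under Assumption 1, $(A,B)$ is stabilizable and $\|P\|\lesssim1$.*

Appendix A contains the proof.

### 3.2. Consistent learners

A *learner* chooses $u_t$ and reports a gain $K_t$ on the basis of $x_0,\dots,x_t$. The run starts from rest, $x_0=0$, and includes any offline experiment. For randomized learners, all statements are meant almost surely.

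**Definition 1.** Let $0<r\le1$ and $\bar x>0$. A learner is *$(r,\bar x)$-consistent* if the following holds on every controllable plant $(\tilde A,B)$ with $\|\tilde A-A\|\le r$. When there is no disturbance, $\|x_t\|,\|u_t\|\le\bar x$ for all $t$, and the regret for that plant tends to zero.

This is our meaning of "black-box". A method with bounded signals that satisfies (1) on these plants is consistent, as one sees by letting the noise vanish. The learner may know $B$ and an initial stabilizing gain.

**Remark 1 (Disturbance model).** We require only $\|w_t\|\le\delta$. This is the setting of [2], from which the noise term in (1) is inherited, and the data equation of [1] also allows disturbances in all coordinates. The physical model of [1] is narrower, since there the disturbance enters at the loads and has zero mean and constant covariance. Theorem 2 does not impose these restrictions. Theorem 1 applies in both settings.

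## 4. Lower bounds

### 4.1. Phases and covariance conditioning

Let $M$ be a $k\times k$ matrix with $S=(M+M^*)/2\succ0$, and let $H=(M-M^*)/(2i)$. Let $\theta_1,\dots,\theta_k$ be the eigenvalues of $S^{-1/2}HS^{-1/2}$. The numbers $\arctan\theta_j$ are the *phases* of $M$. They are invariant under congruence. Define
$$\alpha(M)=\sum_{j=1}^k\operatorname{arccot}|\theta_j|.$$
A symmetric matrix has $\alpha=k\pi/2$. A Kirchhoff matrix retains at least half of this value.

**Lemma 1.** $\alpha(L|_{\mathcal H})\ge(n-1)\pi/4$.

**Lemma 2.** *Let $M$ be real, with $S\succeq a_0I\succ0$ and $\|M\|\le b_0$. Let $X\succ0$ be real, and suppose that $MX+XM^\top$ has at most $p\ge1$ positive eigenvalues. Then for every $g\in(0,1]$,*
$$\log\operatorname{cond}X+2\log\frac5{2g}\ \ge\ \frac{2\pi(1-g)\,\alpha(M)}{p\log(47b_0/a_0)}.$$

**Theorem 1.** *Let $c\le1/2$. If $X\succ0$ is real and $X-A_TXA_T^\top$ has at most $p\ge 1$ positive eigenvalues, then*
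$$\operatorname{cond}(V^{1/2}XV^{1/2})\ge\frac{e^{E_p}}{17(1+E_p)^2}.$$

These three results are proved in Appendices B and C.

**Remark 2 (Sample covariances).** Suppose that heat injection varies at only $p$ cells, whether producers or loads, and that $y_0=0$. Let $X=\sum_{j<t}y_jy_j^\top$. If $z$ vanishes on those $p$ cells, then
$$z^\top(X-A_TXA_T^\top)z=-(z^\top y_t)^2\le0.$$
So $X$ is singular or obeys Theorem 1, for any inputs, any demands and any record length. The matrix $X/t$ is a principal block of the sample covariance that DeePO inverts. For $n=1000$, $p=3$, $\kappa=10^4$ and $c=0.01$, the bound exceeds $10^{41}$.

### 4.2. Regret

The weakest response of the optimal closed loop to its inputs is measured by
$$\beta=\min_{\|z\|=1}\sum_{j\ge0}\|z^\top F^jB\|.\tag{6}$$
Part (b) of the next lemma shows that the dynamics in a weakly responding direction always affect the optimal gain.

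**Lemma 3.** *There is an absolute constant $\nu_0$ such that the following holds under Assumption 1 for $0<s\le\Gamma^{-\nu_0}$.*

*(a) If $\|\tilde A-A\|,\|\tilde B-B\|\le s$, then $(\tilde A,\tilde B)$ is stabilizable. Its Riccati solution and optimal gain satisfy $\tilde P\preceq2P$, $\|\tilde K-K^\star\|\lesssim s$ and $C(\tilde K)-C^\star\lesssim s^2$.*

*(b) Let $z$ be a unit vector with $\sum_j\|z^\top F^jB\|\le\Gamma^{-\nu_0}$. There is a unit vector $\xi$, independent of $s$, such that the optimal gain of $(A+s\xi z^\top,B)$ satisfies $\|\tilde K-K^\star\|\gtrsim s$.*

**Theorem 2.** *There is an absolute constant $\nu$ with the following property. Let Assumption 1 hold, let $(A,B)$ be controllable, and let $E\ge\nu\log\Gamma$. For all $r\in(0,1]$ and $\bar x,\delta>0$ there is a rank-one matrix $\Delta$ such that, for every $(r,\bar x)$-consistent learner, the disturbance $w_t=\Delta x_t$ in (2) satisfies $\sup_t\|w_t\|\le\delta$ and*
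$$\liminf_{T\to\infty}\mathrm{Regret}_T\ \ge\ \Gamma^{-\nu}\min\Big\{r^2,\ e^{E}\,\frac{\delta^2}{\bar x^2}\Big\}.$$

The proofs are in Appendices D and E. The regret in Theorem 2 is incurred on the given heating network itself.

**Remark 3 (The constants in (1)).** In [1], $\mathrm{SNR}=\gamma/\delta$, where $\gamma$ is the excitation level of the input. Suppose that a consistent learner maintains this level and has long-run regret at most $c_4\mathrm{SNR}^{-\vartheta}$ whenever $\mathrm{SNR}\ge c_2$, for some $\vartheta>0$. Theorem 2 with $\delta=r\bar xe^{-E/2}$ gives
$$c_2\ge\frac\gamma{\bar x}e^{E/2}\qquad\text{or}\qquad c_4\ge\Gamma^{-\nu}r^2\Big(\frac\gamma{\bar x}e^{E/2}\Big)^{\vartheta}.$$
Now let $m$ be fixed, and let $\Gamma$, $1/r$ and $\bar x/\gamma$ be polynomial in $n$. Then one of the two constants is $\exp(\Omega(n/\log n))$, although $C^\star$ is polynomial in $n$.

## 5. An extremal heating network

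The *graded loop* is a single cycle with unit flow. It consists of $m$ segments, each with an even number $\ell$ of cells, so $n=m\ell$. Fix $1\le J\le\ell$ and put $h=J/\ell$. The first cell of each segment is a producer, and the $i$th cell has volume $v_i=e^{h(i-1)}$.

Regarding the cells alternately as edges and nodes makes this a network of the form used in [1]. Put
$$E'=\frac{\pi^2n}{2mJ}=\frac{\pi^2}{2h}.$$

**Theorem 3.** *There is an absolute constant $\nu$ with the following property. Let the graded loop satisfy Assumption 1, and let $r\le\Gamma^{-\nu}$. Then $(A,B)$ is controllable, and there is an $(r,\bar x)$-consistent learner such that*
$$\limsup_{T\to\infty}\mathrm{Regret}_T\le\Gamma^{\nu}e^{E'}\frac{\delta^2}{\bar x^2}$$
*for every disturbance bounded by $\delta\le\Gamma^{-\nu}e^{-E'/2}\bar x$. Apart from the dimensions and cost weights, the learner needs only $\Gamma$, $\bar x$ and a gain $K_0$ with $C(K_0)\le\Gamma C^\star$.*

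Appendix F contains the proof.

To compare the two theorems, fix $m$, take unit cost coefficients, and let $J=n^{1/3}$ and $\tau=1/n$. For large $n$ we can take $\Gamma=e^J=e^{o(E')}$. By (4), $\kappa\le2n^2e^J$, so $E\ge(1-o(1))E'$. Together, Theorems 2 and 3 give $e^E\lesssim e^{E'}$, and hence $E=(1+o(1))E'$. For small $r$ and sufficiently small $\delta/\bar x$, the best worst-case long-run regret of a consistent learner on these loops is therefore
$$\frac{\delta^2}{\bar x^2}\exp\Big[\Big(\frac{\pi^2}2+o(1)\Big)\frac n{m\log\kappa}\Big].$$
In particular, the constant $\pi^2/2$ in Theorem 2 cannot be increased.

## 6. Conclusion

Under worst-case bounded disturbances, a black-box guarantee such as (1) must have exponentially large constants on every large heating network with few producers and polynomially bounded parameters. Changing the update rule, the probing signal or the layout does not avoid this. The optimal constant in the exponent is half the Zolotarev constant for symmetric dynamics.

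Our results do not restrict methods that build the pipe layout into the estimator, since these need not be consistent on a full neighborhood of $A$. We have not determined whether Theorem 2 persists when the disturbance is confined to the loads.

## Appendix A. Proof of Proposition 1

Write $y=\mu\mathbf 1+y^\circ$ with $v^\top y^\circ=0$. By (3), $\|(I-\tau L)z\|^2\le(1-\tau a)\|z\|^2$ on $\mathcal H$, and $\tau a\gtrsim1$ by (4). So $I-A_T$ has an inverse $G$ on $\{v^\top y=0\}$, with $\|G\|\lesssim1$.

Put $\tilde e=e+C_TGy^\circ$. Without disturbances,
$$\mu^+=\mu+\frac{\tau\mathbf 1^\top u}{v^\top\mathbf 1},\qquad \tilde e^+=\tilde e+\mu C_T\mathbf 1+D_Tu+C_TG(B_Tu)^\circ.$$
The first $m-1$ entries of $\tilde e$ change by $F^Mu$. The map $u\mapsto(F^Mu,\mathbf 1^\top u)$ has an inverse of norm $\lesssim1$. So one input sets these entries and $\mu$ to zero.

Next take $u^\circ\in\ker F^M$ with $\mathbf 1^\top u^\circ=1$, and apply $\lambda u^\circ$ followed by $-\lambda u^\circ$. This returns $\mu$ to zero and shifts only the last entry of $\tilde e$, by $\lambda\tau\,\mathbf 1^\top F^D\mathbf 1/v^\top\mathbf 1$. Choose $\lambda$ to cancel that entry.

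These three inputs have norm $\lesssim\|x_0\|$. Afterwards put $u=0$. Then $y=y^\circ$ and $e=-C_TGy^\circ$ decay at the rate above. The total cost is $\lesssim\|x_0\|^2$, which proves both claims. ∎

## Appendix B. Proofs of Lemmas 1 and 2

For $\lambda\ne0$, with $|\arg\lambda|\le\pi$,
$$\int_0^\infty\log\Big|\frac{\rho+\lambda}{\rho-\lambda}\Big|\frac{d\rho}\rho=\pi\Big(\frac\pi2-|\arg\lambda|\Big).\tag{7}$$
To see this, scale to $|\lambda|=1$ and use the symmetry $\rho\mapsto1/\rho$. Expanding the logarithm gives $4\sum_{j\text{ odd}}j^{-2}\cos(j\arg\lambda)$, the Fourier series of the right side.

**Proof of Lemma 1.** Let $f(\zeta)=\det\big((L+\zeta L^\top)|_{\mathcal H}\big)$. This is the sum of the principal minors of order $n-1$ of $L+\zeta L^\top$.

The matrix $A_h+\zeta A_h^\top$ has zero row sums and off-diagonal entries $-(q_{ij}+\zeta q_{ji})$. By the directed matrix-tree theorem, each of its principal minors of order $n-1$ is a sum of products of the weights $q_{ij}+\zeta q_{ji}$. Hence $f$ has nonnegative coefficients, and $|f(-\rho)|\le f(\rho)$ for $\rho>0$.

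On the other hand,
$$f(\zeta)=\det S\prod_j\big(1+i\theta_j+\zeta(1-i\theta_j)\big).$$
The zeros of $f$ therefore have absolute arguments $2\operatorname{arccot}|\theta_j|$. By (7),
$$0\ge\int_0^\infty\log\frac{|f(-\rho)|}{f(\rho)}\frac{d\rho}\rho=\pi\Big(\frac{(n-1)\pi}2-2\alpha(L|_{\mathcal H})\Big).$$
This last step is a special case of the integrated Obrechkoff inequality [20]. ∎

**Proof of Lemma 2.** Put $\Lambda=\log\operatorname{cond}X$. Eigenvalues $\lambda_j$ and singular values $s_j$ are listed in decreasing order.

*Step 1: the Cayley transform.* For $\rho>0$ let $\mathcal R=(\rho+M)^{-1}$ and $G=(\rho-M)\mathcal R$. The matrix
$$X-GXG^\top=2\rho\,\mathcal R(MX+XM^\top)\mathcal R^\top$$
has at most $p$ positive eigenvalues. Suppose $p<k$. Weyl's inequality gives $\lambda_{j+p}(X)\le\lambda_j(GXG^\top)$. Horn's product inequality gives
$$\prod_{j\le k-p}\lambda_j(GXG^\top)\le\prod_{j\le k-p}s_j(G)^2\lambda_j(X).$$
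Combining these and cancelling common factors, we get
$$\prod_{j\le k-p}s_j(G)^2\ge e^{-p\Lambda}.\tag{8}$$
If $p\ge k$, the product is empty and (8) is trivial.

Let $Z=S^{-1/2}(\rho+M)S^{-1/2}$ and $\Theta=I-2Z^{-1}$. Direct computation gives
$$I-\Theta^\top\Theta=4\rho S^{1/2}\mathcal R^\top\mathcal RS^{1/2},\qquad I-GG^\top=4\rho\mathcal RS\mathcal R^\top.$$
So $\Theta$ is a contraction with the same singular values as $G$.

*Step 2: regularizing the remaining singular values.* Define
$$\widetilde M=\begin{bmatrix}M&-gS\\gS&M^\top\end{bmatrix}.$$
Since $Z-2=S^{-1/2}(\rho-M^\top)S^{-1/2}$,
$$\frac{\det(\rho-\widetilde M)}{\det(\rho+\widetilde M)}=\frac{\det((Z-2)^\top(Z-2)+g^2)}{\det(Z^\top Z+g^2)}=\prod_{j=1}^k\mu_j.$$
Here $\mu_1\ge\dots\ge\mu_k$ are the min–max values of the quotient
$$\frac{\|(Z-2)y\|^2+g^2\|y\|^2}{\|Zy\|^2+g^2\|y\|^2}.$$
Normalize $\|Zy\|=1$ and put $\sigma=\|\Theta Zy\|\le1$. The quotient is at least $\sigma^2$, so $\mu_j\ge s_j(G)^2$. Also $\|y\|\ge(1-\sigma)/2$. With $g_1=g^2/4$, the quotient is therefore at least
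$$\frac{\sigma^2+g_1(1-\sigma)^2}{1+g_1(1-\sigma)^2}\ge\frac{g_1}{(1+g_1)^2}\ge\frac{4g^2}{25}.$$
Use (8) for $j\le k-p$ and the last bound for the other indices. For every $\rho>0$ this gives
$$\phi(\rho):=\log\frac{\det(\rho+\widetilde M)}{\det(\rho-\widetilde M)}\le D:=p\Big(\Lambda+2\log\frac5{2g}\Big).\tag{9}$$

*Step 3: an upper bound on the integral of $\phi$.* The eigenvalues $\lambda$ of $\widetilde M$ satisfy $\operatorname{Re}\lambda\ge a_0$ and $|\lambda|\le2b_0$, and
$$\phi(\rho)=\sum_\lambda\operatorname{artanh}\frac{2\rho\operatorname{Re}\lambda}{\rho^2+|\lambda|^2}.$$
Suppose that $\rho\le\rho_0=a_0$, or that $\rho\ge\rho_0=2b_0$. Then each argument of $\operatorname{artanh}$ is at most $2\rho\rho_0/(\rho^2+\rho_0^2)$ times its value at $\rho_0$. By convexity and (9), $\phi(\rho)\le2D\rho\rho_0/(\rho^2+\rho_0^2)$. Each of these two tails contributes at most $D\pi/2$ to the integral, so
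$$\int_0^\infty\phi(\rho)\frac{d\rho}\rho\le D\Big(\log\frac{2b_0}{a_0}+\pi\Big)\le D\log\frac{47b_0}{a_0}.\tag{10}$$

*Step 4: a lower bound on the integral.* We use the classical comparison of eigenvalue arguments with phases [17,18]. Diagonalizing $S^{-1/2}HS^{-1/2}$ shows that the phases of $\widetilde M$ are $\pm\arctan\sqrt{\theta_j^2+g^2}$.

By Step 2, the real matrix $\widetilde M$ has no positive eigenvalue, and hence no real eigenvalue. So exactly $k$ of its eigenvalues lie in the upper half-plane. Let $M_+$ be its compression to their invariant subspace.

For any matrix with positive definite Hermitian part, the sum of the eigenvalue arguments equals the sum of the phases. Indeed, both are continuous arguments of the determinant on a convex set, and both vanish at $I$. By Courant–Fischer, the ordered phases of $M_+$ are at most the $k$ largest phases of $\widetilde M$. Now (7) gives
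$$\int_0^\infty\phi(\rho)\frac{d\rho}\rho\ge2\pi\sum_j\operatorname{arccot}\sqrt{\theta_j^2+g^2}\ge2\pi(1-g)\alpha(M).$$
The second inequality holds because
$$\operatorname{arccot}|\theta|-\operatorname{arccot}\sqrt{\theta^2+g^2}\le\frac g{1+\theta^2}\le g\operatorname{arccot}|\theta|.$$
Comparison with (10) proves the lemma. ∎

## Appendix C. Proof of Theorem 1

Restrict $L$ to $\mathcal H$, and let $Y$ be the compression of $V^{1/2}XV^{1/2}$ to $\mathcal H$. It suffices to bound $\operatorname{cond}Y$ from below. Put $N=I-\tau L/2$ and $M=LN^{-1}$. Then
$$\tau N(MY+YM^\top)N^\top=Y-(I-\tau L)Y(I-\tau L)^\top.$$
The right side is a compression of $V^{1/2}(X-A_TXA_T^\top)V^{1/2}$, so it has at most $p$ positive eigenvalues.

The matrix $N^\top MN=L-\frac\tau2L^\top L$ has the same skew part as $L$. By (3), its symmetric part is at least $1-c$ times that of $L$. The ordered values $|\theta_j|$ are singular values, so those of $M$ are at most $(1-c)^{-1}$ times those of $L$. Concavity of $\arctan$ and Lemma 1 give
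$$\alpha(M)\ge(1-c)\alpha(L)\ge(1-c)(n-1)\pi/4.$$
By (3), $\|N\|\le1$ and $\|N^{-1}\|\le2$. So Lemma 2 applies with $a_0=a/2$ and $b_0=4d$, and yields
$$\log\operatorname{cond}Y+2\log\frac5{2g}\ge(1-g)E_p.$$
Take $g=1/(1+E_p)$ and use $25e/4<17$. ∎

## Appendix D. Proof of Lemma 3

Call a matrix $G$ *well damped* if $\|G^j\|\lesssim(1-\Gamma^{-\nu})^j$ for an absolute constant $\nu$. This holds whenever $G^\top YG\preceq Y-Q/2$ for some $Y\succeq0$ with $\|Y\|\lesssim1$. By Proposition 1, $F$ is well damped, as is every matrix within a sufficiently high power of $\Gamma^{-1}$ of it.

**(a)** Write $K=K^\star$, $\Delta_A=\tilde A-A$ and $\Delta_B=\tilde B-B$. We have $\|K\|\lesssim1$. For large $\nu_0$, the matrix $G=\tilde A+\tilde BK$ satisfies
$$G^\top PG\preceq P-Q/2-K^\top RK.$$
So $K$ stabilizes the perturbed plant and $\tilde P\preceq2P$. It follows that $\|\tilde K\|\lesssim1$ and that $\tilde F=\tilde A+\tilde B\tilde K$ is well damped.

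The Riccati relations can be written as
$$P=Q+F^\top PA,\quad RK=-B^\top PF,\quad \tilde P=Q+\tilde A^\top\tilde P\tilde F,\quad R\tilde K=-\tilde B^\top\tilde P\tilde F.$$
Subtracting, we find that $Y=\tilde P-P$ satisfies
$$Y=F^\top Y\tilde F+(\Delta_A+\Delta_BK)^\top\tilde P\tilde F+F^\top P(\Delta_A+\Delta_B\tilde K).\tag{11}$$
Iterating (11) gives $\|Y\|\lesssim s$. The formula $K=-\Psi^{-1}B^\top PA$ and its perturbed version then give $\|\tilde K-K\|\lesssim s$. For large $\nu_0$, $A+B\tilde K$ is well damped, and (5) gives the cost bound.

**(b)** Now $\Delta_B=0$ and $\Delta_A=s\xi z^\top$. The same relations give $\Psi(\tilde K-K)=-B^\top Z$, where $Z=P\Delta_A+Y\tilde F$. By (11),
$$Z=F^\top Z\tilde F+P\Delta_A+\Delta_A^\top\tilde P\tilde F^2.$$
Therefore
$$B^\top Z=s\sum_{j\ge0}(F^jB)^\top P\xi z^\top\tilde F^j+s\sum_{j\ge0}(z^\top F^jB)^\top\xi^\top\tilde P\tilde F^{j+2}.$$
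The second term has norm $\lesssim s\Gamma^{-\nu_0}$. By (a) and telescoping, $\sup_j\|\tilde F^j-F^j\|\lesssim s$. So replacing $\tilde F$ by $F$ in the first term changes it by $\lesssim s^2$. The exponents implicit in these two estimates do not depend on $\nu_0$.

Choose a unit vector $\eta$ with $\|B\eta\|=\|B\|\gtrsim1$, and put $Z_0=\sum_jF^jB\eta z^\top F^j$. Since $Z_0-FZ_0F=B\eta z^\top$,
$$\|Z_0\|\ge\|B\|/(1+\|F\|^2)\gtrsim1.$$
Choose a unit vector $\xi$ with $\|\xi^\top PZ_0\|=\|PZ_0\|\gtrsim1$. We have
$$\eta^\top\sum_j(F^jB)^\top P\xi z^\top F^j=\xi^\top PZ_0.$$
For large $\nu_0$ this term dominates both errors. Hence $\|B^\top Z\|\gtrsim s$, and so $\|\tilde K-K\|\gtrsim s$. ∎

## Appendix E. Proof of Theorem 2

*Step 1: $\beta\lesssim e^{-E/2}$.* The Gramian $W=\sum_jF^jBB^\top(F^j)^\top$ is positive definite and satisfies $\|W\|\lesssim1$ and $W=FWF^\top+BB^\top$. Let $X$ be its temperature block.

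The quadratic form of $X-A_TXA_T^\top$ vanishes on $\ker B_T^\top$, which has codimension $m$. So Theorem 1 applies with $p=m$ and gives
$$\lambda_{\min}(W)\le\lambda_{\min}(X)\lesssim e^{-E}.$$
For a unit eigenvector $z$ of $\lambda_{\min}(W)$, the first $j_0$ terms of (6) sum to at most $\sqrt{j_0\lambda_{\min}(W)}$. Since $F$ is well damped and $E\le\Gamma$, some $j_0\lesssim1$ makes the remaining sum at most $e^{-E/2}$.

*Step 2: the disturbance.* Let $z$ attain the minimum in (6). If $\nu$ is large enough, Step 1 and $E\ge\nu\log\Gamma$ give $\beta\le\Gamma^{-\nu_0}$. Take $\xi$ from Lemma 3(b), and put
$$s_1=\Gamma^{-\nu_1}\min\{r,\ \delta/(\beta\bar x)\},$$
where $\nu_1\ge\nu_0$ is a large absolute constant.

The pair $(A+s\xi z^\top,B)$ is controllable at $s=0$, and hence for all but finitely many $s$. Choose such an $s\in[s_1/2,s_1]$ and let $\Delta=s\xi z^\top$.

The run of (2) with $w_t=\Delta x_t$ is identical to the disturbance-free run on $(A+\Delta,B)$. By consistency its signals are bounded by $\bar x$. Write
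$$x_{t+1}=Fx_t+B(u_t-K^\star x_t)+w_t,$$
and let $\chi=\sup_t|z^\top x_t|$, which is finite. Since $x_0=0$,
$$\chi\le\beta(1+\|K^\star\|)\bar x+s\chi\sum_j\|F^j\|.$$
For large $\nu_1$ the last term is at most $\chi/2$. Then $\chi\lesssim\beta\bar x$, and $\|w_t\|\le s\chi\le\delta$.

*Step 3: the regret.* We finish with the usual two-point argument. Let $\widetilde{\mathrm{Regret}}_T$ be the regret of the same gains on $(A+\Delta,B)$. By (5), the excess cost of a gain on either plant is at least $\Gamma^{-2}$ times its squared distance from that plant's optimal gain. Therefore
$$\mathrm{Regret}_T+\widetilde{\mathrm{Regret}}_T\ge\frac{\|\tilde K-K^\star\|^2}{2\Gamma^2}\gtrsim s^2.$$
By consistency, $\widetilde{\mathrm{Regret}}_T\to0$. By Step 1, $s^2\gtrsim\min\{r^2,e^E\delta^2/\bar x^2\}$. ∎

## Appendix F. Proof of Theorem 3

Put $q=e^{-h}$ and $(\zeta;q)=\prod_{j\ge0}(1-\zeta q^j)$. Note that $1/n\le h\le1$. We use three classical formulas:
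$$\int_0^\infty\frac{t^{\lambda-1}\,dt}{(-t;q)}=\frac\pi{\sin\pi\lambda}\frac{(q^{1-\lambda};q)}{(q;q)}\qquad(\operatorname{Re}\lambda>0,\ \lambda\notin\mathbb Z),\tag{12}$$
$$(q;q)\,|(q^{1/2}e^{i\varphi};q)|^2=\sqrt{2\pi/h}\,\sum_{l\in\mathbb Z}e^{-(\varphi-\pi-2\pi l)^2/(2h)},\tag{13}$$
$$(q;q)\le\sqrt{2\pi/h}\;e^{h/24-\pi^2/(6h)}.\tag{14}$$
Formula (12) is Ramanujan's integral [21]. Formula (13) is the Jacobi triple product followed by Poisson summation. Formula (14) follows from the modular transformation of the Dedekind eta function.

Steps 1 and 2 show that $\beta\gtrsim e^{-E'/2}$. In particular $\beta>0$, which is controllability.

*Step 1: exponential trajectories.* Let $z=(z_y,z_e)$ attain the minimum in (6). If $|\zeta|\ge1$ and complex vectors $x,u$ satisfy $\zeta x=Ax+Bu$, then $x=\sum_j\zeta^{-j-1}F^jB(u-K^\star x)$. Hence
$$|z^\top x|\lesssim\beta(\|x\|+\|u\|).\tag{15}$$
Taking $\zeta=1$, $x=(0,z_e)$ and $u=0$ gives $\|z_e\|\lesssim\beta$. If $\|z_e\|\ge1/2$, the bound on $\beta$ follows. Otherwise the entries $z_1,\dots,z_\ell$ of $z_y$ on some segment have norm at least $1/(2\sqrt m)$.

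For $\omega>0$ take $\zeta=1+i\tau\omega$. Put $y_j=1/(-i\omega v_j;q)$ on that segment and $y=0$ elsewhere. Then $i\omega v_jy_j=y_{j-1}-y_j$ for $2\le j\le\ell$. So the temperature equation holds at every cell that is not a producer.

The producer equations determine $u$, with $\|u\|\lesssim(1+\omega)\|y\|$. Set $e=(C_Ty+D_Tu)/(i\tau\omega)$, so that $\zeta x=Ax+Bu$. The first three factors of the infinite product give $\|y\|\lesssim(1+\omega)^{-3}$. By (15) and the bound on $z_e$, we get $\omega|z_y^\top y|\lesssim\beta/(1+\omega)$. Thus
$$\mathcal I:=\int_0^\infty\omega^2|z_y^\top y|^2\,d\omega\lesssim\beta^2.\tag{16}$$

*Step 2: a lower bound on $\mathcal I$.* Put $G(t)=e^{3t/2}/(-ie^t;q)$ and $b_j=z_jv_j^{-3/2}$, so that $\|b\|\gtrsim1$. Let $\widehat G(\eta)=\int G(t)e^{i\eta t}dt$. Substituting $\omega=e^t$ and applying Plancherel's theorem gives
$$\mathcal I=\frac1{2\pi}\int_{\mathbb R}\Big|\sum_jb_je^{-i\eta h(j-1)}\Big|^2|\widehat G(\eta)|^2d\eta\ \ge\ \frac{\|b\|^2}{2h}\min_{0\le\eta\le\pi/h}|\widehat G(\eta)|^2.$$
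The inequality uses that $b$ is real.

The function $1/(-t;q)$ is analytic on the closed first quadrant and decays there faster than any power. Rotating the contour shows that $\widehat G(\eta)$ equals $e^{-i\pi\lambda/2}$ times (12), with $\lambda=3/2+i\eta$. Put $\varphi=h\eta\in[0,\pi]$. Then
$$|\widehat G(\eta)|^2=\frac{\pi^2e^{\pi\eta}}{\cosh^2\pi\eta}\,|1-e^{h/2+i\varphi}|^2\,\frac{|(q^{1/2}e^{i\varphi};q)|^2}{(q;q)^2}.$$
The first factor is at least $e^{-\pi\varphi/h}$ and the second is at least $h^2/4$. For the third, keep only the term $l=0$ in (13) and use (14). This gives
$$|\widehat G(\eta)|^2\gtrsim\exp\Big(-\frac{\pi\varphi}h-\frac{(\pi-\varphi)^2}{2h}+\frac{\pi^2}{2h}\Big)=e^{-\varphi^2/(2h)}\ge e^{-E'}.$$
With (16), we obtain $\beta\gtrsim e^{-E'/2}$.

*Step 3: the learner.* Since $C(K_0)\lesssim1$, we have $\|K_0\|\lesssim1$, and $F_0=A+BK_0$ is well damped. Define $\beta_0$ by (6) with $F_0$ in place of $F$. The identity
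$$F^jB=F_0^jB+\sum_{l<j}F_0^{j-1-l}B(K^\star-K_0)F^lB$$
shows that $\beta_0\gtrsim\beta$. Since $E'\lesssim1$, a fixed power of $\Gamma$, rounded up, gives an integer $t_1>n+m$ with
$$2m\sum_{j\ge t_1-1}\|F_0^jB\|\le\beta_0/2.$$

For $t<mt_1$ the learner applies $u_t=K_0x_t+\sigma p_t$. Here $p_t$ is the $j$th coordinate vector at time $(j-1)t_1$, for $1\le j\le m$, and is zero otherwise. The amplitude is $\sigma=\Gamma^{-\nu_2}\bar x$, with $\nu_2$ a large absolute constant. The learner reports $K_0$ during this period. It then estimates $(A,B)$ by least squares, and applies and reports the optimal gain of the estimate. If that gain is undefined, it keeps $K_0$.

To check consistency, consider a disturbance-free run on a controllable plant $(\tilde A,B)$ with $\|\tilde A-A\|\le r$. Suppose that $\eta^\top p_t+z^\top x_t=0$ for all $t<mt_1$. The first block of $t_1$ steps gives $\eta_1=0$. By Cayley–Hamilton, it also shows that $z$ annihilates the entire response to the first impulse. Induction over the blocks and controllability give $\eta=0$ and $z=0$.

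The data matrix therefore has full row rank, and the estimate is exact. For $r\le\Gamma^{-\nu}$, the closed loop is well damped under $K_0$ and, by Lemma 3(a), under the final gain. So the signals are $\lesssim\sigma$, and they are at most $\bar x$ for large $\nu_2$. The learner is consistent.

*Step 4: the effect of the disturbance.* On $(A,B)$ without disturbance, the choice of $t_1$ gives, for all $\eta$ and $z$,
$$\sum_{t<mt_1}|\sigma\eta^\top p_t+z^\top x_t|\ge\sigma\big(\|\eta\|+\beta_0\|z\|/2\big).$$
The map $(\sigma p_t,x_t)\mapsto(u_t,x_t)$ has an inverse of norm $\lesssim1$, and $\beta\lesssim1$. So the matrix with columns $(u_t,x_t)$ has least singular value $\gtrsim\beta\bar x$.

A disturbance bounded by $\delta$ changes this matrix by $\lesssim\delta$. For $\delta\le\Gamma^{-\nu}e^{-E'/2}\bar x$ with large $\nu$, the least singular value is at most halved. The least-squares error is then $\lesssim\delta/(\beta\bar x)$, and it is below $\Gamma^{-\nu_0}$. By Lemma 3(a), the excess cost of the final gain is
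$$\lesssim\frac{\delta^2}{\beta^2\bar x^2}\lesssim e^{E'}\frac{\delta^2}{\bar x^2}.\qquad∎$$
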